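\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hb}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\innp}[1]{\langle #1\rangle}

\begin{document}
\title[Threshold estimation for fOU processes]{Threshold Estimation for Fractional Ornstein-Uhlenbeck Processes: A Phase Transition at $H=1/3$}
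\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the two-regime threshold Ornstein-Uhlenbeck process driven by a fractional Brownian motion with known Hurst parameter $H\in(0,1)$, $H\ne\frac12$, and observed continuously on $[0,T]$. Both regimes are mean reverting, and the drift has a nonzero jump of either sign. The threshold and the four regime coefficients are unknown; the intercept is free and the other parameters lie in a compact set. There are two results. First, we determine the linear growth in $T$ of the squared norm that appears in the likelihood, and the asymptotics of its slope for the indicator of a short interval. Second, we deduce the limit law of the maximum likelihood estimator. The estimated threshold is asymptotically normal with rate $\sqrt T$ for $H<\frac13$ and with rate $\sqrt{T\log T}$ for $H=\frac13$. For $H>\frac13$ the rate is $T^{H/(1-H)}$, and the limit is the maximizer of $B^K(w)-\frac12|w|^{2K}$, where $B^K$ is a fractional Brownian motion with Hurst parameter $K=\frac{1-H}{2H}$. These rates are optimal in the local minimax sense.
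\end{abstract}

\maketitle

\section{Introduction}

Throughout the paper, $B$ is a fractional Brownian motion whose Hurst parameter $H\in(0,1)$ is known and different from $\frac12$. We have two aims. One is to find how accurately a long record locates the level at which a fractional Ornstein-Uhlenbeck process switches regime. The other is an asymptotic formula for the norm that governs its likelihood. The first aim is reached as an application of the second.

The model is
\begin{equation}\label{model}
\dif X_t=b_\vt(X_t)\,\dif t+\dif B_t,\qquad X_0=x_0\in\R,\qquad 0\le t\le T,
\end{equation}
where $\vt=(\mu,\alpha,\beta,\gamma,r)$ is unknown and
\begin{equation}\label{drift}
b_\vt(x)=\mu-\alpha x-\beta(x-r)^+-\gamma\1_{\{x>r\}},\qquad \alpha>0,\quad \alpha+\beta>0 .
\end{equation}
Every drift that is affine with negative slope on each side of a threshold $r$ has this form. If $\gamma<0$, the drift jumps upward and may have two stable zeros.

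The linear case is well understood. The maximum likelihood estimator was studied in \cite{KL}, and the least squares estimator is $\sqrt T$-asymptotically normal for $H<\frac34$ \cite{HNZ}. For $H<\frac12$, Chen and Gu \cite{CG} proved the Berry-Ess\'een bound $T^{-1/2}$. Their key step is the asymptote of a squared norm built on the Hilbert space $\Hb$ of Wiener integrands, which they compute by separating short time lags from long ones. For smooth dissipative nonlinear drifts, consistent estimators are given in \cite{HNZ2,PTV}. Local asymptotic normality is proved in \cite{LNT} for $H>\frac12$, and likelihood-type estimation for $\frac14<H<\frac12$ is studied in \cite{Chiba}. None of these works allows a jump at an unknown place.

In Markov models such a jump changes the problem completely. In a threshold autoregression the threshold is estimated at rate $n$ \cite{Chan}. For $H=\frac12$, Kutoyants \cite{Kut} obtained the rate $T$, with the maximizer of a two-sided Brownian motion minus $\frac12|w|$ as the limit. A cusp in the drift of a diffusion produces a fractional Brownian motion in the limit \cite{DK}, as in the classical theory \cite{IK}. We know of no published counterpart for $H\neq\frac12$, and so we ask:
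\begin{center}
``under fractional noise, does a jump still destroy the $\sqrt T$ normal limit?''
\end{center}
We will show that it does exactly when $H\ge\frac13$.

Let $P_\vt$ be the law of $X$ on $[0,T]$. By Lemma \ref{sol} below, under $P_\vt$,
\begin{equation}\label{lik}
\log\frac{\dif P_{\vt'}}{\dif P_\vt}=M_T(h)-\frac12\innp{h,h}_T,\qquad h=b_{\vt'}-b_\vt .
\end{equation}
Here $\innp{h,g}_T$ is the inner product of $t\mapsto h(X_t)$ and $t\mapsto g(X_t)$ in the dual of the space $\Hb$ on $[0,T]$, and $M_T(h)$ is a stochastic integral with this bracket; see \eqref{MT}. The equation has a stationary solution $Y$, and $Y_0$ has a continuous positive density $\rho$ (Section \ref{sec22}).

\begin{notation}
If $\E h(Y_0)^2<\infty$, put $h^\circ=h-\E h(Y_0)$ and define the measure $m_h$ by $\E[h^\circ(Y_0)h^\circ(Y_t)]=\int e^{i\lambda t}m_h(\dif\lambda)$. Set
\begin{equation}\label{info}
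\I(h)=\frac1{c_H}\int_\R|\lambda|^{2H-1}m_h(\dif\lambda),\qquad c_H=\Gamma(2H+1)\sin(\pi H),
\end{equation}
and let $\I(h,g)$ be the associated bilinear form. Put
\[
K=\min\Big\{1,\frac{1-H}{2H}\Big\},\qquad
\omega(\eps)=\begin{cases}\eps^K,&H\ne\frac13,\\ \eps\sqrt{\log(e+1/\eps)},&H=\frac13.\end{cases}
\]
The class $\G$ consists of
\[
g_1(x)=x,\qquad g_2(x)=(x-r)^+,\qquad g_3(x)=\1_{\{x>r\}},
\]
and of the indicators $\1_J$ of all intervals whose length $|J|$ is below an arbitrary fixed bound. Their sizes are $s(g_i)=1$ and $s(\1_J)=\omega(|J|)$. We say that $J$ shrinks to $x$ if both its endpoints tend to $x$. The norm of $L^p(\Omega)$ is $\|\cdot\|_p$.
\end{notation}

The key step of the paper is the following asymptotic analysis of the norm in \eqref{lik}.

\begin{theorem}\label{thm1}
Let $H\neq\frac12$ and let the drift be given by \eqref{drift}.
\begin{enumerate}
\item[(a)] There is $c>0$ such that for all $p\ge2$, $T\ge2$ and $h,g\in\G$ we have $\I(h)\le Cs(h)^2$ and
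\begin{equation}\label{lln}
\Big\|\frac1T\innp{h^\circ,g^\circ}_T-\I(h,g)\Big\|_p\le C_p\,T^{-c}s(h)s(g).
\end{equation}
\item[(b)] Let $H\ge\frac13$. As $J$ shrinks to $x$,
\[
\I(\1_J)\sim A_H\,\rho(x)\,\omega(|J|)^2,\qquad \I(\1_J,g_i)=o(\omega(|J|)),\quad i=1,2,3,
\]
where
\begin{equation}\label{AH}
A_{1/3}=\frac{3\sqrt3}{\sqrt2\,\pi^{3/2}},\qquad
A_H=\frac{2^{1/2-K}\,\Gamma(1-K)\cot(\pi H)}{\pi^{3/2}(1-2H)(1-H)}\quad\text{for }H>\tfrac13 .
\end{equation}
\item[(c)] Let $H<\frac13$. As $J$ shrinks to $x$, $\1_J/|J|$ converges, in the completion for the seminorm $\I^{1/2}$, to an element $\delta_x$ outside the span of $g_1,g_2,g_3$.
\item[(d)] $\I(h)>0$ unless $h$ is almost everywhere constant.
\end{enumerate}
\end{theorem}

\begin{remark}
The value $\frac13$ has a simple explanation. The norm gives a pair of times at distance $v$ the weight $v^{-2H}$. For $|J|^{1/H}\le v\le 1$, the path is in $J$ at both times with probability of order $|J|^2v^{-H}$. The integral $\int_0^1v^{-3H}\dif v$ converges exactly when $H<\frac13$. In that range the Dirac mass, which is the derivative of the jump with respect to its position, has finite Fisher information.
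\end{remark}

We now turn to estimation. Write $\tau=(\alpha,\beta,\gamma)$, and let $\Theta\subset\R^4$ be a compact set of pairs $(\tau,r)$ satisfying \eqref{drift}. The likelihood has a version that is continuous in the parameter. Let $(\hat\mu_T,\hat\tau_T,\hat r_T)$ be any measurable maximizer over $\R\times\Theta$. Put $\Sigma=(\I(g_i,g_j))_{i,j\le3}$ and
\[
\eps_T=\begin{cases}
T^{-1/2},&H<\frac13,\\
\big(\frac12A_{1/3}\,\gamma^2\rho(r)\,T\log T\big)^{-1/2},&H=\frac13,\\
\big(A_H\,\gamma^2\rho(r)\,T\big)^{-H/(1-H)},&H>\frac13 .
\end{cases}
\]
Let $N$ be a standard normal variable. Let $B^K$ be a two-sided fractional Brownian motion with Hurst parameter $K$, where $B^1(w)=wN$.

\begin{theorem}\label{thm2}
Let $H\ne\frac12$. Suppose that the true $(\tau,r)$ is an interior point of $\Theta$ and that $\gamma\neq0$. The following limits hold in law as $T\to\infty$.
\begin{enumerate}
\item[(i)] If $H<\frac13$, then
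\[
\sqrt T\,(\hat\tau_T-\tau,\ \hat r_T-r)\to\mathcal N(0,\Sigma_*^{-1}),
\]
where $\Sigma_*$ is the Gram matrix of $(-g_1,-g_2,-g_3,\gamma\delta_r+\beta g_3)$ for $\I$.
\item[(ii)] If $H\ge\frac13$, then $\sqrt T(\hat\tau_T-\tau)\to\mathcal N(0,\Sigma^{-1})$ and
\[
\frac{\hat r_T-r}{\eps_T}\to\operatorname*{argmax}_{w\in\R}\Big\{B^K(w)-\frac12|w|^{2K}\Big\},
\]
jointly and with independent limits. For $H=\frac13$ the second limit is standard normal.
\item[(iii)] The maximum of the log-likelihood, minus its maximum with the threshold held at the true value, converges to $\max_w\{B^K(w)-\frac12|w|^{2K}\}$. For $H\le\frac13$ this is $\frac12N^2$.
\end{enumerate}
\end{theorem}

No other estimator of the threshold has a better rate.

\begin{proposition}\label{lower}
Under the assumptions of Theorem \ref{thm2}, let $w>0$. There are parameters $\vt_T\to\vt$, with threshold $r+w\eps_T$, such that every estimator $\tilde r_T$ satisfies
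\[
\liminf_{T\to\infty}\ \max_{\vt'\in\{\vt,\vt_T\}}P_{\vt'}\Big(|\tilde r_T-r'|\ge\frac{w\eps_T}2\Big)\ge P\Big(N>\frac{\sigma_w}2\Big)>0 .
\]
Here $r'$ is the threshold of $\vt'$, $\sigma_w^2=w^{2K}$ for $H\ge\frac13$, and $\sigma_w^2=(\Sigma_*)_{44}w^2$ for $H<\frac13$.
\end{proposition}

\begin{remark}
\begin{enumerate}
\item As $H\to\frac12$ we have $K\to\frac12$ and $A_H\to1$, which matches \cite{Kut}. For $H>\frac12$ the rate is faster than $T$, and its exponent tends to infinity as $H\to1$.
\item The density $\rho$ is not explicit, but the limit in (iii) depends only on $H$. Confidence sets for $r$ can therefore be obtained by inverting the likelihood ratio, as Hansen \cite{Hansen} does in threshold regression.
\item It matters that $\mu$ is unknown. Constants have squared norm of order $T^{2-2H}$, which exceeds $T$ when $H<\frac12$, and the intercept absorbs the constant part of every perturbation. We make no claim about models with known $\mu$, about unknown $H$, or about discrete observations.
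\end{enumerate}
\end{remark}

Section \ref{sec2} constructs the likelihood and splits its kernel into short and long lags, following the idea of \cite{CG}. Section \ref{sec3} proves Theorems \ref{thm1} and \ref{thm2} and Proposition \ref{lower}. The appendix, Section \ref{sec4}, contains the small-scale computations and a mixing estimate that needs neither continuity nor monotonicity of the drift. Constants $C,c$ may change from line to line. They may depend on $H$, $\vt$, $x_0$, $\Theta$ and the order of a moment, but never on $T$ or $J$.

\section{Preliminaries and the decomposition of the likelihood kernel}\label{sec2}

\subsection{Preliminaries}
Put $a=H-\frac12$. We realize $B$ on the whole line as
\[
B_t=\frac{\sqrt{c_H}}{\Gamma(1+a)}\int_\R\big((t-s)_+^a-(-s)_+^a\big)\dif W_s .
\]
Let $\F_t$ be generated by the increments of $W$ before $t$, and write $\E_t=\E[\,\cdot\,|\F_t]$. For $t>s$, the increment $B_t-B_s$ is the sum of two parts. One is independent of $\F_s$ and has variance $c(t-s)^{2H}$. The other, $S_s(t)$, is $\F_s$-measurable and smooth in $t$, with
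\begin{equation}\label{smooth}
\|\partial_t^jS_s(t)\|_p\le C(t-s)^{H-j},\qquad j=1,2 .
\end{equation}
A \emph{free process} is $Z_t=Z_0+B_t$, $0\le t\le1$, with $Z_0$ measurable for $\F_0$. It satisfies
\begin{equation}\label{lnd}
P(Z_t\in J\,|\,\F_s)\le C\min\{1,|J|(t-s)^{-H}\},\qquad 0\le s<t .
\end{equation}

The norm of $\Hb$ is $\|f\|_\Hb^2=\frac{c_H}{2\pi}\int|\hat f(\lambda)|^2|\lambda|^{-2a}\dif\lambda$, and the dual norm is
\[
\|\varphi\|_*^2=\frac1{2\pi c_H}\int_\R|\hat\varphi(\lambda)|^2|\lambda|^{2a}\dif\lambda .
\]
Let $D^a$ be the left-sided fractional derivative, which is a fractional integral if $a<0$. Adding $\int\varphi$ to $B$ amounts to adding $\int u$ to $W$, where $u=c_H^{-1/2}D^a\varphi$ depends causally on $\varphi$ and $\|u\|_{L^2}=\|\varphi\|_*$.

For a function $\varphi$ on $[0,1]$ and a lag $v\in(0,1)$, define
\[
V_\varphi(v)=\begin{cases}\int_0^{1-v}\varphi_t\varphi_{t+v}\,\dif t,&a<0,\\[2pt] \frac12\int_0^{1-v}(\varphi_{t+v}-\varphi_t)^2\dif t,&a>0,\end{cases}
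\qquad \En(\varphi)=d_H\int_0^1V_\varphi(v)v^{-2H}\dif v,
\]
where $d_H=|\cot\pi H|/(\pi H)$. The identity
\begin{equation}\label{cos}
\int_0^\infty(\cos\lambda v-\1_{\{a>0\}})v^{-2H}\dif v=\Gamma(1-2H)\sin(\pi H)\,|\lambda|^{2a}
\end{equation}
gives
\begin{equation}\label{energy}
\|\varphi\1_{[0,1]}\|_*^2=\En(\varphi)\quad(a<0),\qquad
\|\varphi\1_{[0,1]}\|_*^2\le C\Big(\En(\varphi)+\int_0^1\varphi^2\Big)\quad(a>0).
\end{equation}
The inequality also uses that extension by zero is bounded on the Sobolev space of order $a<\frac12$.

On $[0,\infty)$ there is a second Brownian motion $W'$ that generates the same filtration as $B$ \cite{NVV,NO}. Adding $\int\varphi$ to $B$ amounts to adding $\int Q[\varphi]$ to $W'$, where $Q_t[\varphi]=c_H^{-1/2}t^aD_{0+}^a(s^{-a}\varphi_s)(t)$. Thus $Q_t[1]=Ct^{-a}$ and, with $\kappa=c_H^{-1/2}/\Gamma(-a)$,
\begin{equation}\label{Q}
Q_t[\varphi]=\kappa\int_0^tv^{-a-1}\Big(1-\frac vt\Big)^{-a}\big(\varphi_{t-v}-\1_{\{a>0\}}\varphi_t\big)\dif v+\1_{\{a>0\}}\varphi_tQ_t[1].
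\end{equation}
The quantity $\|Q[\varphi]\|_{L^2[0,T]}$ is the supremum of $\int f\varphi$ over $f$ supported in $[0,T]$ with $\|f\|_\Hb\le1$. It is therefore at most $\|\varphi\1_{[0,T]}\|_*$. The terms of \eqref{lik} are
\begin{equation}\label{MT}
M_T(h)=\int_0^TQ_t[h(X)]\,\dif W'_t,\qquad \innp{h,g}_T=\int_0^TQ_t[h(X)]\,Q_t[g(X)]\,\dif t .
\end{equation}

We shall use three classical results.

\emph{Girsanov's criterion} \cite[Theorem 7.7]{LS}. Let $\dif\tilde W=U_t(\tilde W)\dif t+\dif W$ on a compact interval, with $U$ non-anticipative. Suppose that $\int U^2<\infty$ almost surely, both under the law of $\tilde W$ and under Wiener measure. Then the two laws are equivalent, with density $\exp(\int U\dif\tilde W-\frac12\int U^2)$.

\emph{The Garsia-Neveu inequality} \cite[VI.99]{DM}. Let $A$ be continuous, adapted and increasing, with $A_0=0$. If $\E_t[A_1-A_t]\le\E_t\zeta$ for all $t\le1$, then $\|A_1\|_p\le p\|\zeta\|_p$.

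\emph{Local times} \cite{Berman,Xiao}. The process $B$ has a jointly continuous local time $L_t^x$. By the moment estimates for $L$ and Kolmogorov's criterion, for small $\eta>0$ the variable
\[
\Lambda_\eta=1+\sup_{0\le s<t\le1}\Big(\frac{|B_t-B_s|}{(t-s)^{H-\eta}}+\sup_x\frac{L_t^x-L_s^x}{(t-s)^{1-H-\eta}}\Big)
\]
has moments of all orders.

\subsection{Solutions and their local behaviour}\label{sec22}
The first lemma is pathwise. Its proof is a counting argument over scales, of the kind used in \cite{ABMP}.

\begin{lemma}\label{path}
Let $Z=B+\psi$ on $[0,1]$, where $\psi$ is Lipschitz, and let $x\in\R$. Then $Z$ spends zero time at $x$. Moreover, for $\eta$ small enough, $\|\1_{\{Z>x\}}\1_{[0,1]}\|_*\le C\Lambda^C$, where $\Lambda=\Lambda_\eta+\mathrm{Lip}(\psi)$.
\end{lemma}

\begin{proof}
Let $O(\delta)$ be the measure of $\{t:|Z_t-x|\le\delta\}$. For $\delta\le1$, cut $[0,1]$ into intervals with lengths in $[\delta/2,\delta]$, and let $I$ be one that meets this set. Then $|Z-x|\le3\Lambda\delta^{H-\eta}$ on all of $I$. On the part of the set inside $I$, $B$ stays in an interval of length $4\Lambda\delta$, so that part has measure at most $8\Lambda^2\delta^{1-H-\eta}|I|$. Summing over $I$ gives
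\[
O(\delta)\le8\Lambda^2\delta^{1-H-\eta}\,O(3\Lambda\delta^{H-\eta}).
\]
By induction, $O(\delta)\le C_n\Lambda^{C_n}\delta^{e_n}$ for all $\delta>0$, where $e_0=0$ and $e_{n+1}=1-H-\eta+(H-\eta)e_n$. This proves the first claim.

The second claim is trivial if $a<0$. Let $a>0$. Since $e_n\to\frac{1-H-\eta}{1-H+\eta}$ and $H>2H-1$, we can arrange that $(H-\eta)e_n>2H-1$. The function $\varphi=\1_{\{Z>x\}}$ differs at $t$ and $t+v$ only if $|Z_t-x|\le\Lambda v^{H-\eta}$. Hence $V_\varphi(v)\le C\Lambda^Cv^{(H-\eta)e_n}$, and \eqref{energy} applies.
\end{proof}

Write $b=b_\vt$, and let $b^-\le b^+$ be its lower and upper semicontinuous envelopes. Given a continuous forcing $w$, consider the inclusion $(z-w)'\in[b^-(z),b^+(z)]$. Approximate $b^+$ from above by a decreasing sequence of Lipschitz functions. The corresponding solutions decrease to the largest solution of the inclusion with the given initial value. These \emph{maximal solutions} form a measurable, causal, order-preserving semiflow.

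By a \emph{solution from time $s$} we mean a continuous adapted process with $\dif Z=b(Z)\dif t+\dif B$ on $[s,\infty)$ such that $Z_s$ has moments of all orders. Constants depend on $Z$ only through bounds on these moments. We write $X^s$ for the solution that starts from $0$ at time $s$. Well-posedness for discontinuous drifts has been studied in \cite{NO,MN,SM}; we need the following quantitative form.

\begin{lemma}\label{sol}
\begin{enumerate}
\item[(i)] For every such initial value there is exactly one solution, namely the maximal one, and $\sup_t\|\sup_{[t,t+1]}|Z|\|_p\le C$. The laws $P_\vt$ are equivalent, and \eqref{lik} holds.
\item[(ii)] For each $t\ge s$, the law of $(Z_{t+v})_{0\le v\le1}$ is equivalent to that of a free process. Suppose that a functional $\Phi$ satisfies $\|\Phi\|_p\le C_0p^{C_0}$ for all $p\ge2$ and all free processes. Then $\sup_t\|\Phi(Z_{t+\cdot})\|_p\le C$, where $C$ depends on $\Phi$ only through $C_0$.
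\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{path}, a solution of the inclusion with forcing $B$ spends no time at $r$, so it solves the equation. We can write $b(x)=-A(x)x+O(1)$, where $A(x)\in\{\alpha,\alpha+\beta\}$. Put $U_t=\sup_{v\le1}|B_{t+v}-B_t|$. Variation of constants gives
\begin{equation}\label{lyap}
|Z_{t+1}|\le e^{-c}|Z_t|+C(1+U_t),\qquad \sup_{[t,t+1]}|Z|\le|Z_t|+C(1+U_t),
\end{equation}
and the moment bound follows.

Let $I=[t,t+1]$. On $I$, the process $Z$ is $B$ plus a function with Lipschitz constant $C(1+\sup_I|Z|)$. The drift is a Lipschitz function plus a multiple of $g_3$, and $Z$ is H\"older of an order greater than $a$. By \eqref{energy} and Lemma \ref{path}, $\|b(Z)\1_I\|_*$ has all moments bounded, uniformly in $t$. For the same reason it is finite for a free process.

Put $u=c_H^{-1/2}D^a(b(Z)\1_I)$ and $\tilde W=W+\int u$. Given $\F_t$, both $Z$ and $u$ are non-anticipative functionals of $\tilde W$. Girsanov's criterion gives an equivalent measure $P^0$ under which $Z_{t+\cdot}$ is free. It also shows that the law of $Z$ given $\F_t$ is unique. Any solution lies below the maximal one and has the same law, so the two coincide. The same argument with $W'$ on $[0,T]$ proves \eqref{lik}.

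Finally, $R=\log(\dif P/\dif P^0)=\int_Iu\,\dif W+\frac12\int_Iu^2$ has all moments bounded. The assumption on $\Phi$ gives $P^0(|\Phi|>x)\le Ce^{-2x^c}$. Hence
\[
P(|\Phi|>x)\le P(R>x^c)+e^{x^c}P^0(|\Phi|>x),
\]
which decays faster than any power of $x$.
\end{proof}

Besides $s(h)$ we need a smaller size. Put $\nu(g_i)=1$, and put $\nu(\1_J)=|J|$ if $a<0$ and $\nu(\1_J)=|J|^{1/2}$ if $a>0$. Then $\nu\le Cs$ on $\G$, and
\begin{equation}\label{nusmall}
\nu(\1_J)=o(\omega(|J|))\quad\text{as }|J|\to0,\qquad\text{if }H\ge\tfrac13 .
\end{equation}
For $h\in\G$, any solution $Z$ and any unit interval $I$, we have
\begin{equation}\label{local}
\big\|\,\|h(Z)\1_I\|_*\big\|_p\le Cs(h),\qquad \big\|\,\|h(Z)\|_{L^j(I)}\big\|_p\le C\nu(h),
\end{equation}
where $j=1$ if $a<0$ and $j=2$ if $a>0$. For the $g_i$ this was seen in the last proof. For indicators it follows from \eqref{energy}, Lemma \ref{moments} and Lemma \ref{sol}(ii).

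The next lemma is proved in the appendix. For a measurable functional $F$ on $C[0,n]$, let $[F]_p$ be the supremum of $\|F(Z_{t+\cdot})\|_p$ over $Z\in\{X,Y\}\cup\{X^s:s\in\R\}$ and all admissible $t$.

\begin{lemma}\label{mix}
There is a stationary ergodic solution $Y$ on $\R$. Put $\theta=\frac12$ if $H<\frac12$ and $\theta=\frac{1+H}2$ if $H>\frac12$. For $Z=X$ or $Z=Y$, $t\ge0$, $p\geq2$ and integers $n,m\ge1$,
\[
\Big\|\sum_{k=0}^{m-1}\big(F(Z_{t+k+\cdot})-\E F(Y)\big)\Big\|_p\le Cn\,m^\theta[F]_{2p}.
\]
\end{lemma}

By Lemma \ref{sol}(ii), $Y$ has a jointly continuous local time $L(Y)$. By \eqref{local}, the variables $|J|^{-1}\int_0^1\1_J(Y_t)\dif t$ and $L_1^x(Y)$ are bounded in every $L^p$. Hence $\rho(x)=\E L_1^x(Y)$ is a bounded continuous density of $Y_0$. It is positive, because the local time of a free process at $x$ has positive mean. In particular, \eqref{local} also holds with $h^\circ$ in place of $h$.

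\subsection{Short and long lags}
For an integer $n\ge1$, define the short-lag filter
\[
q_t^n[\varphi]=\kappa\int_0^nv^{-a-1}\big(\varphi_{t-v}-\1_{\{a>0\}}\varphi_t\big)\dif v .
\]
Its transfer function $k_n$ satisfies $|k_n(\lambda)|\le C|\lambda|^a$, and $k_n(\lambda)\to k_\infty(\lambda)=c_H^{-1/2}(i\lambda)^a$ for $\lambda\neq0$. Consequently
\begin{equation}\label{qn}
\|q^n[\varphi]\|_{L^2[t,t+1]}\le C\|\varphi\1_{[t-n,t+1]}\|_* .
\end{equation}
We also need the component of $h^\circ$ along the constants, $\Pi_T(h)=\innp{h^\circ,1}_T/\innp{1,1}_T^{1/2}$.

\begin{proposition}\label{split}
Put $c_1=H$ if $a<0$ and $c_1=a$ if $a>0$. For $h\in\G$, $\varphi=h^\circ(X)$ and $T\ge2n$,
\begin{align}
\big\|\,\|Q[\varphi]-q^n[\varphi]\|_{L^2[2n,T]}\big\|_p&\le C\sqrt T\,n^{-c_1}\nu(h),\label{far}\\
\|k_\infty-k_n\|_{L^2(m_h)}&\le Cn^{-c_1}\nu(h),\label{farY}\\
\big\|\innp{h^\circ,h^\circ}_T^{1/2}\big\|_p\le C\sqrt T\,s(h),\qquad\I(h)&\le Cs(h)^2,\label{upper}\\
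\|\Pi_T(h)\|_p&\le CT^{1/2-c_1}\nu(h).\label{Pi}
\end{align}
\end{proposition}

\begin{proof}
For $t\ge2n$, the kernels of $Q_t$ and $q_t^n$ differ by $\kappa e(v)$, where
\[
e(v)=v^{-a-1}\big[(1-v/t)^{-a}-\1_{\{v\le n\}}\big],\qquad0<v<t .
\]
Since $\int_0^TD^a_{0+}f=D^{a-1}_{0+}f(T)$, we also have
\begin{equation}\label{beta}
\Pi_T(h)=CT^{a-1/2}\int_0^Ts^{-a}(T-s)^{-a}\varphi_s\,\dif s .
\end{equation}

Let $a<0$. Lemma \ref{mix} and \eqref{local} give
\begin{equation}\label{partial}
\Big\|\int_{t-v}^t\varphi_s\,\dif s\Big\|_p\le C\nu(h)\sqrt{1+v},
\end{equation}
and the same holds for $Y$. On $(0,n)$ we have $e(0+)=0$ and $|e'(v)|\le Cv^{-a-1}/t$. At $n$ there is a jump of size $n^{-a-1}$. On $(n,t)$ the kernel decreases to $0$ and is at most $v^{-a-1}$. Hence $\int\sqrt{1+v}\,|\dif e(v)|\le Cn^{-H}$, and integration by parts proves \eqref{far}. The weight in \eqref{beta} vanishes at both ends and has total variation $CT^{-2a}$, so \eqref{partial} also proves \eqref{Pi}.

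Let $a>0$. Now
\[
|e(v)|\le C\big(n^{-1}v^{-a}\1_{\{v\le n\}}+v^{-a-1}\1_{\{v>n\}}\big)+Ct^{-1}(t-v)^{-a}.
\]
The first term is a convolution kernel of mass $Cn^{-a}$. The second defines an operator into $L^2[2n,\infty)$ with Hilbert-Schmidt norm $Cn^{-a}$. Moreover $\int|e|+Q_t[1]\le Cn^{-a}$. Therefore
\[
\|Q[\varphi]-q^n[\varphi]\|_{L^2[2n,T]}\le Cn^{-a}\|\varphi\|_{L^2[0,T]},
\]
and \eqref{far} follows from \eqref{local}. The Cauchy-Schwarz inequality in \eqref{beta} gives \eqref{Pi}.

In both cases, the same estimates for $Y$ and the kernel $v^{-a-1}\1_{\{n<v\le n'\}}$ give $\|k_{n'}-k_n\|_{L^2(m_h)}\le Cn^{-c_1}\nu(h)$. By ergodicity $m_h$ has no atom at $0$, so Fatou's lemma gives \eqref{farY}. For \eqref{upper}, take $n=1$ in \eqref{far} and \eqref{farY}, and use \eqref{qn}, \eqref{local} and $\|Q[\varphi]\|_{L^2[0,2]}\le\|\varphi\1_{[0,2]}\|_*$.
\end{proof}

\section{Proofs of the main theorems}\label{sec3}

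\noindent{\bf Proof of Theorem \ref{thm1}}: Write $q^n(h)=q_0^n[h^\circ(Y)]$. By \eqref{farY}, $q^n(h)$ converges in $L^2$ to a limit $q^\infty(h)$, with error at most $Cn^{-c_1}\nu(h)$, and $\I(h,g)=\E[q^\infty(h)q^\infty(g)]$.

\textbf{Step 1}. Proof of (a). Consider the functional
\[
F(z)=\int_n^{n+1}q_t^n[h^\circ(z)]\,q_t^n[g^\circ(z)]\,\dif t,\qquad z\in C[0,n+1].
\]
By \eqref{qn} and \eqref{local}, $[F]_p\le Cn^2s(h)s(g)$. Also $|\E F(Y)-\I(h,g)|\le Cn^{-c_1}s(h)s(g)$.

In $\innp{h^\circ,g^\circ}_T$, bound the integral over $[0,2n]$ by \eqref{upper}, and replace $Q$ by $q^n$ on $[2n,T]$ by \eqref{far}. What remains is a sum of shifts of $F$ and one incomplete block, which is bounded by \eqref{qn}. By Lemma \ref{mix}, the left side of \eqref{lln} is at most
\[
C\big(n^{-c_1}+n^3T^{\theta-1}\big)s(h)s(g).
\]
Take $n=\lfloor(T/2)^{(1-\theta)/4}\rfloor$.

\textbf{Step 2}. Proof of (b). Let $h=\1_J$ and $\eps=|J|$. We claim that
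\begin{equation}\label{IE}
\I(h)^{1/2}=\big(\E\,\En(h(Y))\big)^{1/2}+O(\nu(h)).
\end{equation}
If $a>0$, then \eqref{cos} gives
\[
\I(h)=\frac{d_H}2\int_0^\infty\E\big(h(Y_v)-h(Y_0)\big)^2v^{-2H}\dif v .
\]
The mean of $\En(h(Y))$ is the same integral with the extra factor $(1-v)^+$. The difference is $O(\eps)$, which proves \eqref{IE}.

If $a<0$, put $R(v)=\E[h(Y_0)h(Y_v)]$, so that $\int_0^1R=O(\eps^2)$ by \eqref{local}. We have $\I(h)^{1/2}=\|q_0^1[h(Y)]\|_2+O(\eps)$, and
\begin{align*}
\|q_0^1[h(Y)]\|_2^2&=2\kappa^2\int_0^1R(v)\int_0^{1-v}y^{-a-1}(y+v)^{-a-1}\dif y\,\dif v\\
&=\int_0^1R(v)\big(d_Hv^{-2H}+O(1)\big)\dif v .
\end{align*}
Here we used the beta integral and $2\kappa^2\Gamma(-a)\Gamma(2H)/\Gamma(1+a)=d_H$. Since $\E V_{h(Y)}(v)=(1-v)R(v)$, the claim follows again.

By Lemmas \ref{micro} and \ref{sol}(ii), $\En(h(Y))/\omega(\eps)^2\to A_HL_1^x(Y)$ in probability. By Lemmas \ref{moments} and \ref{sol}(ii), this ratio is bounded in $L^2$, so its mean tends to $A_H\rho(x)$. With \eqref{IE} and \eqref{nusmall}, this is the first assertion.

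For the second, we show that for every fixed $\lambda_0\geq1$,
\begin{equation}\label{lowfreq}
\int_{|\lambda|\le\lambda_0}|\lambda|^{2a}m_h(\dif\lambda)\le C_{\lambda_0}\nu(h)^2 .
\end{equation}
If $a>0$, the total mass of $m_h$ is $O(\eps)$. If $a<0$, then $m_h[-\lambda_0,\lambda_0]$ is at most a constant times the variance of $\int_0^{1/\lambda_0}h(Y_t)\dif t$, which is $O(\eps^2)$. As $k_1$ is bounded, \eqref{lowfreq} then follows from \eqref{farY}. Splitting the spectral integral at $\lambda_0$ now gives
\[
|\I(h,g_i)|\le C_{\lambda_0}\nu(h)+C\omega(\eps)\Big(\int_{|\lambda|>\lambda_0}|\lambda|^{2a}m_{g_i}(\dif\lambda)\Big)^{1/2}.
\]
Divide by $\omega(\eps)$, let $\eps\to0$, and then let $\lambda_0\to\infty$.

\textbf{Step 3}. Convergence in (c). Split $\eps^{-1}q^\infty(\1_J)$ according to the lag, at $\ell\le\frac12$ and at $n$. The lags above $n$ contribute $O(n^{-H})$ in $L^2$.

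For the lags below $\ell$, the centring contributes $O(\ell^{-a})$. As in Step 2, the rest has second moment at most
\[
C\eps^{-2}\int_0^\ell R(v)v^{-2H}\dif v\le C\ell^{1-3H},
\]
by Lemmas \ref{moments} and \ref{sol}(ii).

The lags in $[\ell,n]$ give a variable that is bounded in $L^4$ and converges almost surely to
\[
\kappa\int_{-n}^{-\ell}|t|^{-a-1}\big(\dif L_t^x(Y)-\rho(x)\dif t\big).
\]
Since $H<\frac13$, the family $\eps^{-1}q^\infty(\1_J)$ is Cauchy in $L^2$. This defines $\delta_x$.

\textbf{Step 4}. Nondegeneracy. Let $f\in C_c^\infty(\R)$ with $\int f=0$. Then $|\hat f(\lambda)|^2\le C_f|\lambda|^{2a}$, so
\[
\E\Big(\int f(t)h(Y_t)\dif t\Big)^2\le C_f\,\I(h).
\]
If $\I(h)=0$, then $h(Y_t)$ is constant for almost every $t$, and the constant is deterministic by ergodicity. As $\rho>0$, this proves (d).

Suppose that $H<\frac13$ and that $\delta_x$ equals some $g$ in the span of the $g_i$. Apply the inequality to $\1_J/|J|-g$ and pass to the limit. We find that $\dif L^x_t(Y)-g(Y_t)\dif t$ is a multiple of Lebesgue measure. But $\dif L^x(Y)$ is singular, and it is nonzero with positive probability. This contradiction completes (c). \hfill$\Box$

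\medskip
\noindent{\bf Proof of Theorem \ref{thm2}}: Write the points of $\Theta$ as $(\tau+z,r+u)$, and put
\[
\chi_u(x)=\1_{\{x>r\}}-\1_{\{x>r+u\}},\qquad \mathbf g=(g_1,g_2,g_3),\qquad d(z,u)=|z|+\omega(|u|).
\]
Up to an additive constant, $b_{\vt'}-b_\vt$ equals
\begin{equation}\label{hzu}
h_{z,u}=-z\cdot\mathbf g+(\gamma+z_3)\chi_u+(\beta+z_2)\Big(ug_3-\int_0^u\chi_y\,\dif y\Big).
\end{equation}
The variable $\zeta_T=M_T(1)/\innp{1,1}_T^{1/2}$ is standard normal. Maximize \eqref{lik} over the intercept and subtract $\frac12\zeta_T^2$. The result is the profile log-likelihood
\begin{equation}\label{profile}
\ell_T(z,u)=M_T(h^\circ)-\frac12\innp{h^\circ,h^\circ}_T-\zeta_T\Pi_T(h)+\frac12\Pi_T(h)^2,\qquad h=h_{z,u}.
\end{equation}
It vanishes at the origin, and it is maximal at $(\hat z,\hat u)=(\hat\tau_T-\tau,\hat r_T-r)$.

\textbf{Step 1}. The deterministic contrast. Let $(z,u)\to0$. If $H\ge\frac13$, then $u=o(\omega(|u|))$, and Theorem \ref{thm1}(a),(b) gives
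\[
\I(h_{z,u})=z^\top\Sigma z+A_H\gamma^2\rho(r)\omega(|u|)^2+o(d(z,u)^2).
\]
If $H<\frac13$, then Theorem \ref{thm1}(a),(c) gives
\begin{equation}\label{diff}
h_{z,u}=-z\cdot\mathbf g+u(\gamma\delta_r+\beta g_3)+o(d(z,u))
\end{equation}
in the seminorm $\I^{1/2}$. The matrices $\Sigma$ and $\Sigma_*$ are positive definite by (c), (d) and $\gamma\ne0$.

The map $(z,u)\mapsto\I(h_{z,u})$ is continuous by (a). Since $b_\vt$ has a jump at $r$, the function $h_{z,u}$ is almost everywhere constant only if $u=0$ and $z=0$. By (d) and compactness,
\begin{equation}\label{contrast}
\I(h_{z,u})\ge c_2\,d(z,u)^2\qquad\text{on all of }\Theta .
\end{equation}

\textbf{Step 2}. Uniform estimates. Put $E_T(h,g)=T^{-1}\innp{h^\circ,g^\circ}_T-\I(h,g)$. By \eqref{upper} and the Burkholder-Davis-Gundy inequality,
\begin{equation}\label{incr}
\|M_T(g_i^\circ)\|_p\le C\sqrt T,\qquad\|M_T(\chi_y^\circ-\chi_{y'}^\circ)\|_p\le C\sqrt T\,\omega(|y-y'|).
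\end{equation}
By Kolmogorov's criterion, \eqref{upper} and \eqref{incr} provide the continuous version of the likelihood.

For $|y|\le\eps$, the function $\chi_y$ is a signed sum of indicators of dyadic subintervals of $[r-\eps,r+\eps]$, with at most one of each length $2^{-j}\eps$. There are $2^{j+1}$ intervals of that length. The $L^p$ norm of a maximum of $m$ variables is at most $m^{1/p}$ times the largest of their norms. Moreover $\sum_j2^{j/p}\omega(2^{-j}\eps)\le C\omega(\eps)$ for $p>2/K$. Hence \eqref{incr}, \eqref{Pi} and \eqref{lln} give, with suprema over $|y|,|y'|\le\eps$,
\begin{align*}
\|\sup|M_T(\chi_y^\circ)|\|_p&\le C\sqrt T\,\omega(\eps),&
\|\sup|\Pi_T(\chi_y)|\|_p&\le CT^{1/2-c}\omega(\eps),\\
\|\sup|E_T(\chi_y,\chi_{y'})|\|_p&\le CT^{-c}\omega(\eps)^2,&
\|\sup|E_T(\chi_y,g_i)|\|_p&\le CT^{-c}\omega(\eps).
\end{align*}
Insert these bounds in \eqref{hzu}. First, for every $\delta>0$,
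\begin{equation}\label{maxM}
\E\sup_{d(z,u)\le\delta}|M_T(h_{z,u}^\circ)|\le C\sqrt T\,\delta .
\end{equation}
Second, $\omega(\eps_T)^2$ is of order $1/T$, and there are $O(\log T)$ dyadic scales between $\eps_T$ and the diameter of $\Theta$. Summing over these scales shows that
\begin{equation}\label{ST}
\Delta_T:=\sup_{h=h_{z,u}}\frac{T|E_T(h,h)|+\Pi_T(h)^2}{1+T\,d(z,u)^2}\to0\quad\text{in probability}.
\end{equation}

\textbf{Step 3}. The rate. By \eqref{contrast} and \eqref{ST}, with probability tending to one,
\[
\ell_T(z,u)\le M_T(h_{z,u}^\circ)-\frac{c_2}4\,T\,d(z,u)^2\qquad\text{whenever }\sqrt T\,d(z,u)\ge1 .
\]
By \eqref{maxM}, the right side is nonnegative somewhere on the shell $2^j\le\sqrt T\,d\le2^{j+1}$ with probability at most $C2^{-j}$. Since $\ell_T(\hat z,\hat u)\ge0$, we obtain $\sqrt T\,d(\hat z,\hat u)=O_P(1)$. Thus $\sqrt T\hat z$ and $\hat u/\eps_T$ are bounded in probability. The same argument applies to the maximizer under the constraint $u=0$.

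\textbf{Step 4}. The limit. Put $z=v/\sqrt T$ and $u=\eps_Tw$, with $(v,w)$ in a compact set. By \eqref{ST},
\[
\ell_T(z,u)=M_T(h_{z,u}^\circ)-\frac T2\,\I(h_{z,u})+o_P(1)
\]
uniformly. By \eqref{hzu} and \eqref{incr}, the first term is tight as a continuous function of $(v,w)$.

Let $H\ge\frac13$. All terms of \eqref{hzu} except $-z\cdot\mathbf g+\gamma\chi_u$ are negligible. Theorem \ref{thm1}(b) and the definition of $\eps_T$ give
\[
T\gamma^2\,\I(\chi_{\eps_Tw}-\chi_{\eps_Tw'})\to|w-w'|^{2K},\qquad \sqrt T\,\I(\chi_{\eps_Tw},g_i)\to0,
\]
locally uniformly. By \eqref{lln}, the brackets of the stochastic integrals have the same limits in probability. The central limit theorem for continuous martingales shows that, in law and locally uniformly,
\begin{equation}\label{limit}
\ell_T(v/\sqrt T,\eps_Tw)\to v\cdot G-\frac12v^\top\Sigma v+B^K(w)-\frac12|w|^{2K},
\end{equation}
where $G\sim\mathcal N(0,\Sigma)$ is independent of $B^K$.

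If $H<\frac13$, we use \eqref{diff} instead. The limit is then $y\cdot G_*-\frac12y^\top\Sigma_*y$, where $y=(v,w)$ and $G_*\sim\mathcal N(0,\Sigma_*)$.

In each case the limit is continuous and tends to $-\infty$ at infinity. Its maximizer is unique, since a continuous Gaussian process with nondegenerate increments attains its maximum at most once \cite[Lemma 2.6]{KP}. Step 3 and the argmax theorem \cite[Theorem 3.2.2]{VW} give (i) and (ii). By Step 3, the unconstrained and the constrained maximum also converge jointly to those of the limit. Their difference gives (iii). \hfill$\Box$

\medskip
\noindent{\bf Proof of Proposition \ref{lower}}: Keep $\tau$, move the threshold to $r+w\eps_T$, and choose the intercept so that $b_{\vt_T}-b_\vt=h^\circ_{0,w\eps_T}$. Then $\vt_T\to\vt$. By Step 4 above, $\log(\dif P_{\vt_T}/\dif P_\vt)$ converges in law to $\sigma_wN-\frac12\sigma_w^2$.

An estimator cannot be at distance less than $w\eps_T/2$ from both thresholds. Hence the sum of the two error probabilities is at least $\E\min\{1,\dif P_{\vt_T}/\dif P_\vt\}$. This tends to $2P(N>\sigma_w/2)$. \hfill$\Box$

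\section{Appendix: Small-scale analysis and mixing}\label{sec4}

In the first two lemmas, $Z$ is a free process, $\eps=|J|$ and $\varphi=\1_J(Z)$. Constants do not depend on $Z_0$ or $p$. Put
\[
n_\eps(v)=\begin{cases}\E(\eps-|B_v|)^+\asymp\eps\min\{1,\eps v^{-H}\},&a<0,\\ \E\min\{\eps,|B_v|\}\asymp\min\{\eps,v^H\},&a>0 .\end{cases}
\]
In all cases $\int_0^1n_\eps(v)v^{-2H}\dif v\le C\omega(\eps)^2$.

\begin{lemma}\label{moments}
For $p\ge2$ and $0<\ell\le1$ we have $\|\int_0^1\varphi\|_p\le Cp\eps$, $\E V_\varphi(v)\le Cn_\eps(v)$, and
\[
\Big\|\int_0^\ell V_\varphi(v)v^{-2H}\dif v\Big\|_p\le Cp^2\int_0^\ell n_\eps(v)v^{-2H}\dif v .
\]
\end{lemma}

\begin{proof}
By \eqref{lnd}, $\E_t\int_t^1\varphi\le C\eps$. The Garsia-Neveu inequality gives the first bound.

Let $a<0$. Two applications of \eqref{lnd} bound $\E V_\varphi(v)$. Put $k(v)=v^{-2H}\1_{\{v\le\ell\}}$ and
\[
A_t=\iint_{0<s<s'<t}\varphi_s\varphi_{s'}k(s'-s)\,\dif s\,\dif s' .
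\]
In $A_1-A_t$, condition $\varphi_{s'}$ on $\F_{s\vee t}$ and use $k(s'-s)\le k(s'-s\vee t)$. This gives
\[
\E_t[A_1-A_t]\le C\int_0^1\min\{1,\eps v^{-H}\}k(v)\,\dif v\cdot\E_t\int_0^1\varphi .
\]
The Garsia-Neveu inequality and the first bound finish this case.

Let $a>0$. It suffices to prove $\|V_\varphi(v)\|_p\le Cp^2\min\{\eps,v^H\}$. The bound by $\eps$ holds because $V_\varphi\le\int\varphi$. Put $D_s=B_{s+v}-B_s$. If $\varphi_s\ne\varphi_{s+v}$, then $|Z_s-x|\le|D_s|$ for an endpoint $x$ of $J$.

Given $\F_t$, with $t<s$, write
\[
Z_s=\E_tZ_s+c(s-t)^HG,\qquad D_s=\E_tD_s+\sigma_1G+\sigma_2G',
\]
where $G,G'$ are independent standard normal variables and $|\sigma_1|,|\sigma_2|\le v^H$. Summing over the values of $\lfloor|G|\rfloor$ gives
\[
P(|Z_s-x|\le|D_s|\;|\,\F_t)\le C(s-t)^{-H}\big(v^H+\E_t|D_s|\big).
\]
The process $A_t=\int_0^{(t-v)^+}\1_{\{|Z_s-x|\le|D_s|\}}\dif s$ is adapted. By H\"older's inequality with $q=2/(1-H)$,
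\[
\E_t[A_1-A_t]\le v+Cv^H+C\,\E_t\|D\|_{L^q[0,1]}.
\]
The $L^p$ norm of $\|D\|_{L^q[0,1]}$ is at most $C\sqrt p\,v^H$, so $\|A_1\|_p\le Cp^2v^H$.
\end{proof}

The next lemma approximates the local time; see \cite{Jeg} for earlier results of this type.

\begin{lemma}\label{micro}
Let $H\ge\frac13$, and let $J$ shrink to $x$. Then $\En(\varphi)/\omega(\eps)^2\to A_HL$ in $L^1$, where $L$ is the local time of $Z$ at $x$ on $[0,1]$.
\end{lemma}

\begin{proof}
Let $\eps,v\to0$ with $\eps v^{-H}$ bounded. If $a>0$, assume that it is also bounded away from $0$. We first show that
\begin{equation}\label{Vlim}
V_\varphi(v)/n_\eps(v)\to L\quad\text{in }L^1 .
\end{equation}
Put $\bar n=\E(\eps-|B_v|)^+\asymp\eps^2v^{-H}$ and $\Xi_t=\varphi_t\varphi_{t+v}/\bar n-\varphi_t/\eps$. Fix $0<t<t'<1$. Given $\F_0$, the vector
\[
\big(Z_t,\ Z_{t'},\ v^{-H}(Z_{t+v}-Z_t),\ v^{-H}(Z_{t'+v}-Z_{t'})\big)
\]
is Gaussian. As $S_0$ is smooth, its mean and covariance converge to those of $(Z_t,Z_{t'})$ together with two independent standard normal variables. Hence the ratio of its density to the limiting density tends to $1$ on compact sets. The indicators confine the vector to such a set. Each of the four terms of $\E_0[\Xi_t\Xi_{t'}]$ therefore tends, up to sign, to the conditional density of $(Z_t,Z_{t'})$ at $(x,x)$. So $\E_0[\Xi_t\Xi_{t'}]\to0$.

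For $t'-t>2v$, successive use of \eqref{lnd} gives $\E_0|\Xi_t\Xi_{t'}|\le Ct^{-H}(t'-t)^{-H}$. It remains to treat the strip $y=t'-t\le2v$. If $a>0$, then $|\Xi_t|\le C\varphi_t/\eps$, and the same bound holds there. If $a<0$, ordering the four times shows that $\E_0[\varphi_t\varphi_{t+v}\varphi_{t'}\varphi_{t'+v}]$ is at most
\[
C\eps^4t^{-H}\min\{y,v\}^{-2H}|y-v|^{-H}.
\]
As $2H<1$, its integral over the strip is $O(\bar n^2v^{1-H})$. The terms with two or three factors contribute $O(v^{1-H})$ in the same way.

Thus $\int_0^{1-v}\Xi_t\,\dif t\to0$ in $L^2$. Also $\eps^{-1}\int_0^{1-v}\varphi$ and $\eps^{-1}\int_v^1\varphi$ tend to $L$ in $L^1$. This proves \eqref{Vlim} for $a<0$. For $a>0$, expand the square in $V_\varphi$ and use $n_\eps(v)=\eps-\bar n$.

Let $H>\frac13$. Substitute $v=\eps^{1/H}w$. By \eqref{Vlim}, Lemma \ref{moments} and dominated convergence, $\eps^{-2K}\En(\varphi)$ tends in $L^1$ to $L$ times
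\[
d_H\int_0^\infty n_1(w)w^{-2H}\dif w=\frac{d_H\,H\,\E|N|^{2-1/H}}{|1-2H|(1-H)}=A_H .
\]
Here we substituted $y=w^H|N|$ and used $\E|N|^{2-1/H}=2^{1/2-K}\Gamma(1-K)/\sqrt\pi$.

Let $H=\frac13$. For fixed $\eta$, the lags outside $[\eps^3,\eta]$ contribute $O(\eps^2)$ in mean. Inside this range, the error in \eqref{Vlim} is uniformly small once $\eta$ is small and $J$ is close to $x$. Finally,
\[
d_{1/3}\int_0^1n_\eps(v)v^{-2/3}\dif v\sim\frac{\sqrt3}\pi\cdot\frac{\eps^2}{\sqrt{2\pi}}\int_{\eps^3}^1\frac{\dif v}v=A_{1/3}\,\eps^2\log\frac1\eps .\qedhere
\]
\end{proof}

If $\gamma<0$, two solutions with the same noise may move apart. The next lemma shows that they nevertheless merge quickly. Synchronization of order-preserving systems is known qualitatively \cite{FGS}. We obtain a rate from the splitting argument of Dubins and Freedman \cite{DF}.

\begin{lemma}\label{sync}
Let $Z$ be a solution from time $s$. For all $m,p$ and $t\ge1$, we have $\|Z_{s+t}-X^s_{s+t}\|_p\le C_{m,p}t^{-m}$.
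\end{lemma}

\begin{proof}
Take $s=0$. Let $Z^\pm$ be the solutions that start from $\pm t$. On $\{|Z_0|\le t\}$, both $Z$ and $X^0$ lie between them. By \eqref{lyap} and interpolation, it suffices to show that
\[
\E(Z_t^+-Z_t^-)=\int_\R\big(P(Z_t^+>x)-P(Z_t^->x)\big)\dif x
\]
decays faster than any power. The part $|x|>t$ does so by \eqref{lyap}. We bound the integrand by a coupling.

Fix a nonzero $\psi\ge0$ in $C_c^\infty(0,1)$. The $2\pi$-periodization of $|\lambda|^{2a}|\widehat{\psi'}(\lambda)|^2$ is bounded, so $\|\sum_kc_k\psi'(\cdot-k)\|_*^2\le C\sum_kc_k^2$. After multiplying $\psi$ by a small constant, duality gives $\sum_k(\int f\psi'(\cdot-k))^2\le\|f\|_\Hb^2$. Consequently, in law on $[0,\infty)$,
\[
B=B^0+\sum_{k\geq0}\xi_k\psi(\cdot-k),
\]
where the $\xi_k$ are independent standard normal variables and $B^0$ is a continuous Gaussian process independent of them.

Drive $Z^+$ and $Z^-$ by the same $B^0$ and by independent sequences $\xi^+$ and $\xi^-$. Let $\sigma$ be the first integer time at which $Z^+\le Z^-$. If $Z^-$ switches to $\xi^+$ at time $\sigma$, its law is unchanged and the reversed order persists. Therefore
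\[
P(Z_t^+>x)-P(Z_t^->x)\le P(\sigma>t).
\]

Put $n=\lfloor t\rfloor$. Call $k<n$ \emph{good} if $|Z_k^+|+|Z_k^-|+\sup_{v\le1}|B^0_{k+v}-B_k^0|\le R$, for the processes without switching. The sum $\sum_{k<n}U_k$ is a Gaussian supremum with mean $O(n)$. Increments over separated blocks $k,l$ have covariance $O(|k-l|^{2H-2})$, by the formula for disjoint supports (see \cite{CG}). So the variances in this supremum are $O(n^{\max\{1,2H\}})$. Gaussian concentration gives $P(\sum_{k<n}U_k>Cn)\le Ce^{-cn^c}$, and the same holds for $\sum_{k<n}|\xi_k^+|$. By \eqref{lyap}, for $R$ large, at least $n/2$ indices are good outside an event of probability $Ce^{-cn^c}$.

If $k$ is good, variation of constants with $b(x)=-A(x)x+O(1)$ gives
\[
Z_{k+1}^\pm=-\xi_k^\pm\int_0^1e^{-\int_v^1A(Z^\pm_{k+y})\dif y}A(Z^\pm_{k+v})\psi(v)\,\dif v+O(1+R).
\]
The integral is bounded below by a positive constant. So the order is reversed when $\xi_k^+>C_R$ and $\xi_k^-<-C_R$. This event has a fixed positive probability. It is independent of $B^0$ and of the earlier variables $\xi^\pm$, which decide whether $k$ is good. Hence $P(\sigma>t)\le Ce^{-cn^c}$.
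\end{proof}

\noindent{\bf Proof of Lemma \ref{mix}}: By Lemma \ref{sync}, $X_t^s$ converges in every $L^p$ as $s\to-\infty$. Call the limit $Y_t$. The local Lipschitz constants of $X^s-B$ are bounded in $L^p$, so the convergence is locally uniform in probability. Hence $Y$ solves the inclusion, and therefore the equation. It is a fixed function of the shifted increments of $W$, so it is stationary and ergodic.

Fix a small $\eta>0$. We claim that, for $Z=X$ or $Y$ and $1\le u\le t$,
\begin{equation}\label{predict}
\|\E_{t-u}F(Z_{t+\cdot})-\E F(Y)\|_p\le Cn\,u^{H-1+\eta}[F]_{2p}.
\end{equation}
We may assume that $l=u^\eta$ lies in $[2,u/2]$. Put $Z'=X^{t-l}$. We use the inequality
\begin{equation}\label{hell}
\Big|\int F\dif P_1-\int F\dif P_2\Big|\le\big(\|F\|_{L^2(P_1)}+\|F\|_{L^2(P_2)}\big)\,\mathsf h(P_1,P_2).
\end{equation}
The squared Hellinger distance $\mathsf h^2$ is at most $2$, and at most the relative entropy. By Girsanov's theorem, adding an adapted drift $f$ to the noise costs relative entropy at most $\frac12\E\|f\|_*^2$.

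First replace $Z$ by $Z'$, using a coupling by an added force as in \cite{Hairer}. Condition on $\F_{t-1}$, and put $\delta=|Z_{t-1}-Z'_{t-1}|$. If $\delta\le1$, push $Z$ towards $Z'$ with the constant force $1+|\gamma|+\max\{\alpha,\alpha+\beta\}$ until they meet. The distance decreases with speed at least $1$, so they meet within time $\delta$, and afterwards they coincide. The force has squared $*$-norm at most $C\delta^{2-2H}$. Hence, whatever the value of $\delta$, the conditional laws of $Z_{t+\cdot}$ and $Z'_{t+\cdot}$ satisfy $\mathsf h\le C\delta^{1-H}$. By \eqref{hell}, H\"older's inequality and Lemma \ref{sync},
\[
\big\|\E_{t-1}[F(Z_{t+\cdot})-F(Z'_{t+\cdot})]\big\|_p\le Cu^{-1}[F]_{2p}.
\]
Applied to $Y$, this also compares $\E F(Y)$ with $\E F(Z'_{t+\cdot})$.

Next, $F(Z'_{t+\cdot})$ is a function of the increments of $B$ on $I=[t-l,t+n]$. Replace the past before $t-u$ by an independent copy. This adds to those increments the drift $f=\partial(\tilde S_{t-u}-S_{t-u})\1_I$, which is deterministic given the two pasts. The norm $\|f\|_*$ is bounded by a constant times the sum of the $L^1$ norm and the total variation of $f$. By \eqref{smooth}, its $L^{2p}$ norm is at most $C(l+n)u^{H-1}$. A second use of \eqref{hell} proves \eqref{predict}.

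Finally, put $F_k=F(Z_{t+k+\cdot})-\E F(Y)$ and $\E^j=\E_{t+\max\{j,0\}}$. Then
\[
F_k=(F_k-\E^{k-1}F_k)+\sum_{i:\,2^i<k}\big(\E^{k-2^i}F_k-\E^{k-2^{i+1}}F_k\big)+\E^0F_k .
\]
The first terms are martingale differences along each residue class of $k$ modulo $n+1$. The terms of index $i$ are martingale differences along each residue class modulo $2^i$. Burkholder's inequality and \eqref{predict} give
\[
\Big\|\sum_{k<m}F_k\Big\|_p\le Cn[F]_{2p}\Big(\sqrt m+\sum_{2^i<m}\sqrt{2^im}\;2^{i(H-1+\eta)}+m^{H+\eta}\Big).
\]
For small $\eta$, the bracket is $O(m^\theta)$. \hfill$\Box$

\end{document}
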